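# Sliced Scoring Rules: How Many Forecast-Chosen Projections Does Multivariate Probabilistic Forecasting Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivariate forecast can be scored through its one-dimensional projections. The energy score averages the continuous ranked probability score (CRPS) over all directions. The MVG-CRPS of Zheng and Sun uses only $N$ directions in dimension $N$, chosen by the forecast itself, but it is restricted to Gaussians. We determine what forecast-chosen projections can achieve for general distributions. We construct a proper scoring rule with $O(N/\varepsilon)$ projections whose excess score bounds, up to $\varepsilon$, the excess CRPS in every direction. This number is optimal up to logarithmic factors among rules of polynomial size. With fixed directions, the same guarantee has a cost exponential in $\min(N,1/\varepsilon)$. The tolerance cannot be removed: for $N\ge2$, no rule that uses finitely many projections for each forecast is strictly proper. Finally, the number of projections needed to detect every error in the moments of order $r$ is exactly the generic Waring rank. The $N$ principal axes of MVG-CRPS match the case $r=2$.

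## 1 Introduction

A probabilistic forecast of many related time series is often used through linear combinations of them, such as the total load on a power grid, the return of a portfolio, or the rainfall over a catchment. The weights are rarely known at training time. A good multivariate loss should therefore reward honest forecasts, and a nearly optimal loss should imply a nearly optimal forecast of every such combination.

In one dimension, the CRPS (Matheson & Winkler, 1976) is a standard choice. Its usual multivariate version, the energy score, averages it over all directions (Gneiting & Raftery, 2007). This average generally requires sampling and responds weakly to errors in dependence (Pinson & Tastu, 2013).

Zheng & Sun (2024) proposed a different design. Their MVG-CRPS evaluates the CRPS only along the principal axes of the forecast. The forecaster thus selects the directions in which it is examined, yet the Schur–Horn theorem shows that the rule is strictly proper among Gaussians. They leave non-Gaussian forecasts to future work. This raises a question about the design itself: how many forecast-chosen projections are needed once the Gaussian assumption is dropped?

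We answer this question for both approximate and exact guarantees. Our contributions are:

- We construct the *pursuit score*, a bounded proper rule on all distributions with $\mathbb E\|Z\|^2\le N$. With $O(N/\varepsilon)$ forecast-chosen projections, it controls the excess CRPS in every direction up to $\varepsilon$ (Theorem A.1).
- We prove a lower bound that matches in both $N$ and $\varepsilon$ up to logarithmic factors (Theorem B.1). Rules with fixed directions, including the energy score, are exponentially worse (Theorem C.1).
- We show that finitely many forecast-chosen projections never give strict propriety, even if they have dimension $N-1$ and their number depends on the forecast (Theorem D.3). We also find the exact number needed for the moments of each order (Theorem D.4). These two results assume no continuity or size bound.

## 2 Related Work

### 2.1 Scoring Rules

Many multivariate rules aggregate simpler rules over fixed transformations of the outcome (Pic et al., 2025). Examples are the variogram score (Scheuerer & Hamill, 2015), the metric $\mathrm{CRPS}_{\rm sum}$ (Salinas et al., 2019), and Fourier scores, whose minimax theory is developed by Kunkel et al. (2026). The conditional CRPS (Roordink & Hess, 2023) also sums univariate scores, but its terms generally depend on several coordinates. Waghmare & Ziegel (2025) review the area.

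The closest work is Zheng & Sun (2024). The same device of measuring in the eigenbasis of the report appears in the spectral scores for quantum states of Frongillo (2022). Both concern a matrix-valued report. We know of no earlier bounds on the number of forecast-chosen projections for general distributions.

### 2.2 Projections of Distributions

All one-dimensional projections together determine a distribution (Cramér & Wold, 1936), while finitely many fixed ones do not. The latter fact says little about forecast-chosen directions. Indeed, $N$ fixed directions do not determine even a Gaussian when $N\ge2$, yet MVG-CRPS is strictly proper among Gaussians. Max-sliced divergences (e.g., Debes & Tuytelaars, 2026) also adapt the direction, but they use the true distribution to do so, which a scoring rule cannot.

Our construction uses the entropy argument of projection pursuit density estimation (Friedman et al., 1984; Huber, 1985). Related arguments appear in regularized maximum entropy estimation (Dudík et al., 2007) and in Trevisan et al. (2009). We apply it across smoothing scales to obtain an exactly proper rule that controls the CRPS.

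The lower bounds borrow four tools:

- the hidden-direction construction (Diakonikolas et al., 2017);
- moment matching for Gaussian mixtures (Ghosal & van der Vaart, 2001);
- the reduction of ridge functions to polynomials on a ball (Logan & Shepp, 1975; Maiorov, 1999);
- the parametrization of monotone maps by Minty (1962).

## 3 Our Method

### 3.1 Sliced Scoring Rules

Let $\mathcal P_N$ be the set of distributions on $\mathbb R^N$ with $\mathbb E\|Z\|^2\le N$. It contains the law of any $N$ standardized series, whatever their dependence. For a scoring rule $S$, a forecast $P$ and a true distribution $Q$, write

$$S(P,Q)=\mathbb E_{Z\sim Q}S(P,Z),\qquad D_S(P,Q)=S(P,Q)-S(Q,Q).$$

The rule is *proper* if $D_S\ge0$, and *strictly proper* if in addition $D_S(P,Q)=0$ implies $P=Q$.

We call $S$ **$k$-sliced** if

$$S(P,z)=c(P)+\sum_{j=1}^k f_j^P(u_j^P\cdot z).\tag{1}$$

The unit vectors $u_j^P$ and the measurable functions $f_j^P$ may depend on $P$ in any way. Each summand is assumed integrable under the distributions considered. For example, if $\Sigma$ has eigenpairs $(\lambda_j,u_j)$, the MVG-CRPS of $\mathcal N(\mu,\Sigma)$ is the $N$-sliced rule

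$$\sum_{j=1}^N\mathrm{CRPS}\big(\mathcal N(u_j\cdot\mu,\lambda_j),\,u_j\cdot z\big).$$

Let $F_{P,u}$ be the distribution function of $u\cdot Z$ under $P$. The largest excess CRPS over all directions is

$$\Delta(P,Q)=\sup_{\|u\|=1}\int_{\mathbb R}\big(F_{P,u}(x)-F_{Q,u}(x)\big)^2dx .$$

In particular, the excess $\mathrm{CRPS}_{\rm sum}$ is at most $\sqrt N\,\Delta$. We call a proper rule **$\varepsilon$-sensitive** if

$$\Delta(P,Q)\le D_S(P,Q)+\varepsilon\qquad\text{for all }P,Q\in\mathcal P_N.\tag{2}$$

Since (2) depends on the scale of $S$, we also track the **amplitude** of the rule,

$$\sup_P\sum_{j=1}^k\sup_x\frac{|f_j^P(x)|}{1+x^2}.$$

We write $\hat P$ for the characteristic function. Plancherel's theorem gives

$$\int(F_{P,u}-F_{Q,u})^2dx=\frac1\pi\int_0^\infty|\hat P(tu)-\hat Q(tu)|^2\,\frac{dt}{t^2}.\tag{3}$$

### 3.2 The Pursuit Score as a Loss Function

In the pursuit score, the forecast names the frequencies at which it departs from a Gaussian reference and pays a fixed price for each one. This is done separately at each scale $\sigma\in\{2^j:j\in\mathbb Z\}$. Put

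$$\pi_\sigma=\mathcal N\big(0,(1+\sigma^2)I\big),\qquad \delta_\sigma^2=\frac{\varepsilon}{72\,\sigma}\min(\sigma,\sigma^{-1})^{1/2}.$$

A *list* $a$ at scale $\sigma$ consists of $|a|\ge0$ pairs $(\xi_j,b_j)$ with $\|\xi_j\|\le1/\sigma$ and $b_j\in[0,2\pi]$. Repetitions are allowed. The list defines a function

$$g_a(z)=\delta_\sigma\sum_j\cos(\xi_j\cdot z+b_j)$$

and a loss

$$\ell_\sigma(a,z)=\log\int e^{g_a}\,d\pi_\sigma+|a|\,\delta_\sigma^2-\delta_\sigma\sum_je^{-\sigma^2\|\xi_j\|^2/2}\cos(\xi_j\cdot z+b_j).\tag{4}$$

Let $a_\sigma(P)$ be any list that minimizes the expectation of (4) under $P$. The **pursuit score** is

$$S_\varepsilon(P,z)=8\sum_\sigma\sigma\,\ell_\sigma\big(a_\sigma(P),z\big).\tag{5}$$

Each cosine depends on a single projection of $z$, so (5) has the form (1).

The pursuit score is $\varepsilon$-sensitive, uses $O(N/\varepsilon)$ projections, and has amplitude $O(N/\sqrt\varepsilon)$ (Appendix A). Its expected value for an honest forecast has size $O(N)$, as for MVG-CRPS. Drawing $\varepsilon$ at random gives a strictly proper rule that uses $O(N)$ projections on average.

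## 4 Lower Bounds and Exact Counts

### 4.1 Forecast-Chosen Directions

Suppose that the amplitude and $1/\varepsilon$ are at most polynomial in $N$, and that $\varepsilon$ is below an absolute constant. Then every $\varepsilon$-sensitive rule needs

$$k\ge\frac{N}{\varepsilon\,(\log N)^{18}}$$

projections for large $N$ (Appendix B). The proof builds a family of Gaussian mixtures that carries about $N^2/\varepsilon$ bits and whose members are $2\varepsilon$ apart in $\Delta$. One direction and its marginal carry only about $N$ bits.

### 4.2 Fixed Directions

Suppose instead that the directions are fixed, or drawn from a fixed distribution, while the univariate functions remain arbitrary. Then some errors with $\Delta\ge2\varepsilon$ change the expected score by an exponentially small amount (Appendix C). At $\varepsilon=1/N$ and polynomial amplitude, $O(N^2)$ forecast-chosen directions suffice, whereas $e^{\Omega(N)}$ fixed directions are necessary. The energy score would have to be multiplied by $e^{\Omega(N)}$ to satisfy (2).

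### 4.3 Strict Propriety and Moments

For $N\ge2$, no finite number of projections gives strict propriety (Appendix D). The obstruction can be measured exactly, one moment at a time. Say that a proper rule **detects order $r$** if $D_S(P,Q)>0$ whenever $\mathbb E_PZ^{\otimes r}\ne\mathbb E_QZ^{\otimes r}$. For $N,r\ge2$, the least number of forecast-chosen projections that achieves this is

$$w(N,r)=\begin{cases}N,&r=2,\\[2pt] \big\lceil\frac1N\binom{N+r-1}{r}\big\rceil+1,&(N,r)\in\{(5,3),(3,4),(4,4),(5,4)\},\\[2pt] \big\lceil\frac1N\binom{N+r-1}{r}\big\rceil,&\text{otherwise.}\end{cases}\tag{6}$$

With fixed directions the least number is $\binom{N+r-1}{r}$. Letting the forecast choose therefore saves a factor of about $N$ for exact detection (Table 1), and an exponential factor for approximate detection.

**Table 1.** Least number of projections for $N=20$ series.

| Moments detected | Fixed directions | Forecast-chosen directions |
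|---|---|---|
| Order 2 | 210 | 20 |
| Order 3 | 1540 | 77 |
| Order 4 | 8855 | 443 |

## 5 Conclusion

We have determined how far the design behind MVG-CRPS extends beyond Gaussians. Finitely many forecast-chosen projections cannot give a strictly proper rule. About $N/\varepsilon$ of them are necessary and sufficient to control the CRPS in every direction to accuracy $\varepsilon$, which fixed directions can do only at exponential cost.

Our results count projections and do not bound running time. Evaluating the pursuit score involves a nonconvex search over frequencies and a normalizing integral, and we give no efficient algorithm for either. Finding forecast families for which both are tractable is a natural next step. Removing the logarithmic factors and the amplitude assumption from Theorem B.1 is another.

## Impact Statement

This work is theoretical and concerns the evaluation of forecasts. We foresee no specific societal risk from it.

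# Appendix

**Table of Contents**

- A Properties of the Pursuit Score
- B Lower Bound for Forecast-Chosen Directions
- C Lower Bound for Fixed Directions
- D Strict Propriety and Moments

Throughout, $\varphi$ is the standard normal density. Appendices B and C use the identity

$$D_S(P,Q)+D_S(Q,P)=[S(P,Q)-S(P,P)]+[S(Q,P)-S(Q,Q)].\tag{7}$$

## A Properties of the Pursuit Score

**Theorem A.1.** *There is an absolute constant $C$ such that, for all $N\ge1$ and $\varepsilon>0$, the pursuit score $S_\varepsilon$ is well defined, proper and $\varepsilon$-sensitive on $\mathcal P_N$. It has the form (1) with*

$$k\le \frac{CN}{\varepsilon},\qquad\sum_j\|f_j^P\|_\infty\le \frac{CN}{\sqrt\varepsilon},\qquad -CN\le S_\varepsilon(P,P)\le0 .$$

*Proof.* **Optimal lists are short.** Let $P^\sigma=P*\mathcal N(0,\sigma^2I)$ and $I_\sigma=\frac N2\log(1+\sigma^{-2})$. We have

$$\mathrm{KL}\big(\mathcal N(z,\sigma^2I)\,\|\,\pi_\sigma\big)=I_\sigma+\frac{\|z\|^2-N}{2(1+\sigma^2)}.$$

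By convexity, $\mathrm{KL}(P^\sigma\|\pi_\sigma)\le I_\sigma$ for $P\in\mathcal P_N$. The Gibbs variational inequality then bounds the expectation of (4):

$$\ell_\sigma(a,P)=\log\int e^{g_a}d\pi_\sigma+|a|\delta_\sigma^2-\int g_a\,dP^\sigma\ \ge\ |a|\delta_\sigma^2-I_\sigma .$$

The empty list has loss $0$. Lists of a given length form a compact set on which the expected loss is continuous. Hence a minimizer exists, and every minimizer satisfies

$$|a_\sigma(P)|\le I_\sigma/\delta_\sigma^2,\qquad -I_\sigma\le\ell_\sigma(a_\sigma(P),P)\le0 .$$

The number of projections, the sum of the sup norms, and $-S_\varepsilon(P,P)$ are therefore at most, respectively,

$$\sum_\sigma \frac{I_\sigma}{\delta_\sigma^2}\le\frac{CN}\varepsilon,\qquad 8\sum_\sigma\frac{\sigma I_\sigma}{\delta_\sigma}\le\frac{CN}{\sqrt\varepsilon},\qquad 8\sum_\sigma\sigma I_\sigma\le CN .$$

To check convergence, remove the factors of $N$ and $\varepsilon$. As $\sigma\to\infty$, the terms are $O(\sigma^{-1/2})$, $O(\sigma^{-1/4})$ and $O(\sigma^{-1})$. As $\sigma\to0$, all are $O(\sigma^{1/2}\log(1/\sigma))$.

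In particular, outside a fixed finite set of scales the optimal list is empty for every $P$, so (5) is a finite sum.

**Propriety.** Put $\rho_\sigma(a,Q)=\ell_\sigma(a,Q)-\min_{a'}\ell_\sigma(a',Q)\ge0$. Then

$$D_{S_\varepsilon}(P,Q)=8\sum_\sigma\sigma\rho_\sigma(a_\sigma(P),Q)\ge0 .$$

**Sensitivity at one scale.** Fix $\sigma$, write $\delta=\delta_\sigma$, and let $\|\mu\|_\sigma=\max_{\|\xi\|\le1/\sigma}|\hat\mu(\xi)|$. For a list $a$, let $R_a$ be the probability measure proportional to $e^{g_a}\pi_\sigma$, and set $t=\|Q^\sigma-R_a\|_\sigma$. Some admissible cosine $h(z)=\cos(\xi\cdot z+b)$ satisfies $\int h\,d(Q^\sigma-R_a)=t$.

Append $n$ copies of $(\xi,b)$ to $a$, and put $s=n\delta$. Hoeffding's lemma gives

$$\log\int e^{sh}dR_a\le s\int h\,dR_a+s^2/2.$$

The expected loss under $Q$ thus falls by at least $s(t-\delta)-s^2/2$. If $t\ge\delta$, we choose $s$ within $\delta/2$ of $t-\delta$ and obtain

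$$\rho_\sigma(a,Q)\ge\tfrac12(t-\delta)_+^2-\delta^2/8 .$$

This inequality is trivial if $t<\delta$. Since $t^2\le2(t-\delta)_+^2+2\delta^2$, it follows that

$$\|Q^\sigma-R_a\|_\sigma^2\le4\rho_\sigma(a,Q)+3\delta^2.\tag{8}$$

Take $a=a_\sigma(P)$ and apply (8) to both $Q$ and $P$, noting that $\rho_\sigma(a,P)=0$. Smoothing multiplies the characteristic function by at least $e^{-1/2}$ on $\|\xi\|\le1/\sigma$. The triangle inequality therefore gives

$$\|P-Q\|_\sigma^2\le e\,\|P^\sigma-Q^\sigma\|_\sigma^2\le e\big(8\rho_\sigma(a_\sigma(P),Q)+12\delta_\sigma^2\big).$$

**Summing over scales.** Split the integral in (3) into the intervals $[1/(2\sigma),1/\sigma]$. The weight $t^{-2}$ integrates to $\sigma$ on each. Using $e<\pi$ and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$,

$$\Delta(P,Q)\le\frac1\pi\sum_\sigma\sigma\|P-Q\|_\sigma^2\le D_{S_\varepsilon}(P,Q)+12\sum_\sigma\sigma\delta_\sigma^2\le D_{S_\varepsilon}(P,Q)+\varepsilon .\qquad\square$$

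**Corollary A.2.** *Draw $J\ge1$ with probabilities $p_j\propto2^{-j}j^{-2}$ and score with $S_{2^{-J}}$. This uses $O(N)$ projections on average. The averaged rule $S=\sum_jp_jS_{2^{-j}}$ is bounded by $O(N)$ and is strictly proper on $\mathcal P_N$. For an absolute $c>0$ and $0<\Delta(P,Q)\le1$,*

$$D_S(P,Q)\ge \frac{c\,\Delta(P,Q)^2}{\log^2(4/\Delta(P,Q))}.$$

*Proof.* Theorem A.1 gives at most $CN2^j$ projections at level $j$, and $|S_{2^{-j}}|\le3CN2^{j/2}$. Both bounds are summable against $p_j$. Moreover,

$$D_S\ge\sum_jp_j(\Delta-2^{-j})_+.$$

The right side is positive for $P\ne Q$ by the Cramér–Wold theorem. Keeping the term with $\Delta/4<2^{-j}\le\Delta/2$ gives the stated bound. $\square$

## B Lower Bound for Forecast-Chosen Directions

**Theorem B.1.** *There is an absolute $\varepsilon_0>0$ with the following property. Let $\alpha\ge1$, let $N$ be sufficiently large in terms of $\alpha$, and let $N^{-\alpha}\le\varepsilon\le\varepsilon_0$. Every $\varepsilon$-sensitive $k$-sliced rule on $\mathcal P_N$ with amplitude at most $N^\alpha$ has*

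$$k\ge \frac{N}{\varepsilon(\log N)^{18}}.$$

In this appendix, constants $c,C>0$ may depend on $\alpha$, and $N$ is large. We put

$$\Lambda=\log N,\qquad m=\lceil\Lambda\rceil,\qquad\eta=N^{-4\alpha-4},\qquad d=\lfloor N/4\rfloor .$$

Both $m!$ and $e^{\Lambda^2}$ eventually exceed every fixed power of $N$.

### B.1 Counting Directions and Marginals

**Lemma B.2.** *Let $S$ be as in Theorem B.1. Let $\mathcal F\subset\mathcal P_N$ be a finite family whose distinct members satisfy $\Delta\ge2\varepsilon$. Suppose that for all $P\in\mathcal F$ and unit vectors $u$, the projection $u\cdot Z$ has a density $p_u$, and that:*

1. *its fourth moment is at most $CN^2$;*
2. *$\|p_u-p_{u'}\|_1\le N\|u-u'\|$;*
3. *all these densities fall into at most $e^N$ classes of $L^1$-diameter at most $N\eta$.*

*Then $\log|\mathcal F|\le CkN\Lambda$.*

*Proof.* Fix an $\eta$-net of the unit sphere with at most $(3/\eta)^N$ points. For each $P\in\mathcal F$ and $j\le k$, record a net point $\tilde u_j$ within $\eta$ of $u_j^P$, together with the class of $p_{\tilde u_j}$. There are at most $e^{CkN\Lambda}$ possible records.

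Suppose that $P\ne Q$ have the same record, and write $q_u$ for the projected densities of $Q$. Along each direction $u$ used by either forecast, $\|p_u-q_u\|_1\le3N\eta$. By the Cauchy–Schwarz inequality and condition 1,

$$\int(1+x^2)|p_u-q_u|\,dx\le CN\sqrt{N\eta}.$$

The right side of (7) is then at most $CN^{\alpha+3/2}\sqrt\eta=CN^{-\alpha-1/2}<2\varepsilon$. By (2), the left side is at least $2\varepsilon$. This contradiction shows that the records are distinct. $\square$

### B.2 A Large Separated Family

Let $n$ be an integer with $d\Lambda^7\le n\le N^{\alpha+1}$. We construct mixtures of $n$ Gaussians. In each center, $d$ coordinates hold a fixed label and $d$ coordinates hold free bits.

**Lemma B.3.** *There are labels $x_1,\dots,x_n\in\{\pm1\}^d$ such that:*

*(a) $\|x_i-x_j\|^2\ge d$ for $i\ne j$;*

*(b) for every $v$ with $\|v\|\le1$, we have $\sum_{i:\,|x_i\cdot v|>\Lambda}|x_i\cdot v|\le d$.*

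*Proof.* Draw the labels independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $n^2e^{-d/8}$.

Let $V$ be a signed sum of $s$ distinct labels. Hoeffding's inequality and a $\frac12$-net of the sphere give

$$\Pr(\|V\|>2t)\le5^de^{-t^2/(2s)}.$$

Take $t^2=4s(d+s\log2n)$. There are at most $(2n)^s$ signed sums of size $s$. By a union bound over $s$, with probability tending to one all signed sums satisfy

$$\|V\|\le4\sqrt{sd}+4s\sqrt{\log2n}.$$

Fix labels with this property and with (a). Let $T$ be the sum in (b) and $s$ its number of terms. Then $s\le T/\Lambda$, and $T\le\|V\|$ for a suitable signed sum of size $s$. Hence $T\le4\sqrt{Td/\Lambda}+T/2$, which gives $T\le64d/\Lambda\le d$. $\square$

For given $v$, call an index $i$ *exceptional* if $|x_i\cdot v|>\Lambda$. By (b), there are at most $d$ exceptional indices.

**Lemma B.4.** *Let $y\in\{0,\pm1\}^n$ have at least $n/4$ nonzero entries, and put $f(\xi)=\sum_iy_ie^{\mathrm i\,x_i\cdot\xi}$. Then $|f(\xi)|\ge c\sqrt{nd}/\Lambda^2$ for some $\xi$ with $\|\xi\|\le\Lambda$.*

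*Proof.* We first find a point with a large gradient. For $\xi\sim\mathcal N(0,\frac{\Lambda^2}{8d}I_d)$, property (a) gives

$$\mathbb E\|\nabla f(\xi)\|^2=\sum_{i,j}y_iy_j(x_i\cdot x_j)\,e^{-\Lambda^2\|x_i-x_j\|^2/(16d)}\ge \frac{nd}4-n^2d\,e^{-\Lambda^2/16}.$$

Also $\|\nabla f\|^2\le n^2d$ everywhere, and $\Pr(\|\xi\|>\Lambda/2)\le e^{-d/8}$. So some $\xi_0$ with $\|\xi_0\|\le\Lambda/2$ has $\|\nabla f(\xi_0)\|^2\ge nd/8$. Normalizing the larger of the real and imaginary parts of this gradient gives a real unit vector $v$ with $|v\cdot\nabla f(\xi_0)|\ge\sqrt{nd}/4$.

Next we turn the large gradient into a large value. For $t\in[-1,1]$, let $h(t)$ be the sum defining $f(\xi_0+tv/\Lambda)$ with the indices exceptional for $v$ removed. By (b),

$$|h'(0)|\ge\frac{\sqrt{nd}/4-d}{\Lambda}\ge\frac{\sqrt{nd}}{8\Lambda}.$$

Every derivative of $h$ is bounded by $n$. The Taylor polynomial $p$ of degree $m$ at $0$ therefore satisfies $|h-p|\le n/m!\le1$ on $[-1,1]$. Bernstein's inequality for polynomials states that $|p'(0)|\le m\max_{[-1,1]}|p|$. Thus

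$$\max_{[-1,1]}|h|\ge\frac{\sqrt{nd}}{16\Lambda^2}-1.$$

Restoring the exceptional terms changes the value by at most $d$, which is negligible because $n\ge d\Lambda^7$. $\square$

For $B\in\{\pm1\}^{n\times d}$ with rows $b_i$, define

$$P_B=\frac1n\sum_{i=1}^n\mathcal N\big((x_i,b_i,0),\ \Lambda^{-2}I_N\big).$$

Its second moment is $2d+N/\Lambda^2\le N$, so $P_B\in\mathcal P_N$.

**Lemma B.5.** *If $B$ and $B'$ differ in at least $nd/4$ entries, then $\Delta(P_B,P_{B'})\ge cd/(n\Lambda^7)$.*

*Proof.* Some column $j$ contains at least $n/4$ differences. Apply Lemma B.4 to $y_i=(B_{ij}-B'_{ij})/2$ to obtain $\xi$. Put $\zeta=(\xi,e_j,0)$, so that $1\le\|\zeta\|\le2\Lambda$. Then

$$|\hat P_B(\zeta)-\hat P_{B'}(\zeta)|=e^{-\|\zeta\|^2/(2\Lambda^2)}\,\frac{2\sin1}{n}\,|f(\xi)|\ge \frac{c}{\Lambda^2}\sqrt{\frac dn}.$$

Let $F,G$ be the two distribution functions in the direction $\zeta/\|\zeta\|$. Integration by parts bounds the left side by $\|\zeta\|\int|F-G|$. Hence

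$$\int|F-G|\ge c\Lambda^{-3}\sqrt{d/n}.\tag{9}$$

To pass to the squared integral, write $F-G=\frac1n\sum_i(F_i-G_i)$ by components, and put $v=\xi/\|\zeta\|$. The Gaussian distribution functions $F_i$ and $G_i$ have variance $\Lambda^{-2}$ and means within $1$ of $x_i\cdot v$. In particular $\int|F_i-G_i|\le2$.

The indices exceptional for $v$ thus contribute at most $2d/n$ to $\int|F-G|$. By the Gaussian tail bound, the other indices contribute at most $1/n$ outside $[-2\Lambda,2\Lambda]$. Applying the Cauchy–Schwarz inequality on this interval gives

$$\int|F-G|\le2\sqrt{\Lambda\,\Delta(P_B,P_{B'})}+3d/n .$$

Since $n\ge d\Lambda^7$, the last term is at most half the right side of (9). The claim follows. $\square$

### B.3 Proof of Theorem B.1

**Case $\varepsilon\le\Lambda^{-16}$.** Take $n=\lfloor d/(\varepsilon\Lambda^8)\rfloor$, which lies in the required range. By the Gilbert–Varshamov bound, there are at least $e^{nd/8}$ sign matrices that pairwise differ in at least $nd/4$ entries. Let $\mathcal F$ consist of the corresponding mixtures $P_B$. Lemma B.5 gives $\Delta\ge c\Lambda\varepsilon\ge2\varepsilon$ for distinct members.

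We check the conditions of Lemma B.2. Each projection is a mixture of Gaussians with variance $\Lambda^{-2}$ and means in $[-\sqrt N,\sqrt N]$. This gives condition 1. It also gives $\|p_u-p_{u'}\|_1\le\Lambda\sqrt N\|u-u'\|$, and hence condition 2.

For condition 3, cover the range of the means by $M\le3\Lambda\sqrt N$ disjoint intervals of length $1/\Lambda$. Write each mean as a left endpoint plus $s/\Lambda$, with $s\in[0,1]$. Since $\|\varphi^{(j)}\|_1\le\sqrt{j!}$,

$$\Big\|\varphi(\cdot-s)-\sum_{j<m}\frac{(-s)^j}{j!}\varphi^{(j)}\Big\|_1\le\frac1{\sqrt{m!}}\le\eta .$$

Up to $L^1$ error $\eta$, a projected density is therefore determined by $Mm$ numbers in $[0,1]$. These are the integrals of $s^j$, for $j<m$, over each interval under the mixing measure. Rounding them down to multiples of $\eta/(Mm)$ gives classes of diameter at most $3\eta$. The number of classes is at most $\exp(C\sqrt N\Lambda^3)\le e^N$.

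Lemma B.2 now yields $nd/8\le CkN\Lambda$. Thus $k\ge cN/(\varepsilon\Lambda^9)$, which implies the theorem in this case.

**Case $\varepsilon>\Lambda^{-16}$.** The symmetric matrices with $\frac14I\preceq\Sigma\preceq I$ form an operator-norm ball of radius $3/8$. By a volume comparison, this ball contains $2^{N(N+1)/2}$ matrices at pairwise distance at least $3/16$. Let $\mathcal F$ consist of the corresponding centered Gaussians.

Any two of them have, in some direction, variances in $[1/4,1]$ that differ by at least $3/16$. Hence $\Delta\ge2\varepsilon_0$ for an absolute constant, which defines $\varepsilon_0$.

On $[1/4,1]$, the centered Gaussian density is an $L^1$-Lipschitz function of its variance. The three conditions of Lemma B.2 follow, with classes obtained by rounding the variance to precision $\eta$. We conclude that $k\ge cN/\Lambda\ge N/(\varepsilon\Lambda^{18})$. $\square$

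## C Lower Bound for Fixed Directions

**Theorem C.1.** *Let $\nu$ be a probability measure on the unit sphere, and let $0<\varepsilon\le1/240$. There are $P,Q\in\mathcal P_N$ with $\Delta(P,Q)\ge2\varepsilon$ such that every proper rule of the form*

$$S(R,z)=c(R)+\int f_u^R(u\cdot z)\,d\nu(u),\qquad|f_u^R(x)|\le L(1+x^2),$$

*satisfies*

$$D_S(P,Q)\le12L\exp\Big(-\min\Big\{\frac N8,\frac1{640\varepsilon}\Big\}\Big).$$

A rule with $k$ fixed directions and amplitude $L_0$ has this form with $L=kL_0$. The energy score has it with $L=O(\sqrt N)$, because it is $O(\sqrt N)$ times the spherical average of the CRPS, and the CRPS is 1-Lipschitz in the outcome.

*Proof.* For a uniformly random unit vector $v$ and fixed $u$, we have $\Pr(|u\cdot v|>\frac12)\le2e^{-N/8}$. By averaging, some $v$ satisfies $\nu(|u\cdot v|>\frac12)\le2e^{-N/8}$.

Let $P=\mathcal N(0,I)$ and $\omega=(240\varepsilon)^{-1/2}\ge1$. Let $Q$ have density $1+\sin(\omega\,v\cdot z)$ with respect to $P$. The perturbation is odd, so $Q\in\mathcal P_N$. For $t\in[\omega,\omega+1]$,

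$$|\hat P(tv)-\hat Q(tv)|=\tfrac12\big(e^{-(t-\omega)^2/2}-e^{-(t+\omega)^2/2}\big)\ge\tfrac12(e^{-1/2}-e^{-2}).$$

By (3), $\Delta(P,Q)\ge1/(120\omega^2)=2\varepsilon$.

In a direction $u$ with $u\cdot v=\rho$, the two projected densities differ by

$$\varphi(x)\sin(\omega\rho x)\,e^{-\omega^2(1-\rho^2)/2}.$$

Each bracket in (7) is therefore at most $2L(e^{-3\omega^2/8}+2e^{-N/8})$. Since $D_S(Q,P)\ge0$, the claim follows. $\square$

## D Strict Propriety and Moments

The proofs combine two facts. The supergradients of a strictly concave function cannot be confined to a smooth set of lower dimension. The supergradients produced by a few projections are confined to such a set.

### D.1 Supergradients of Strictly Concave Functions

**Lemma D.1.** *Let $H$ be strictly concave on an open convex set $U\subset\mathbb R^K$, with $K\ge2$. Let $\mathcal V$ be a countable union of $C^2$ submanifolds of dimension less than $K$. Then the set of points of $U$ at which $H$ has a supergradient in $\mathcal V$ is Lebesgue null.*

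*Proof.* Replace $H$ by $G=-H$ and $\mathcal V$ by $-\mathcal V$. It suffices to work in a closed ball $B\subset U$. For $q\in\mathbb R^K$, let $X(q)$ be the maximizer of $q\cdot x-G(x)$ over $x\in B$.

The maximizer is unique by strict convexity, so $X$ is continuous. It is bounded in norm by some $R$. It is also monotone:

$$(X(q)-X(\tilde q))\cdot(q-\tilde q)\ge0.$$

If $q$ is a subgradient of $G$ at $x\in B$, then $x=X(q)$. We must therefore show that $X(\mathcal V)$ is null.

The set $\mathcal V$ is covered by countably many graphs. After a permutation of coordinates, each has the form $\gamma(y)=(y,\psi(y))$, where $y$ ranges over a closed ball in $\mathbb R^{K-1}$ and $\|\nabla^2\psi\|\le M$. Fix one graph, write $X(\gamma(y))=(X'(y),X_K(y))$, and put

$$p(y)=X'(y)+X_K(y)\nabla\psi(y).$$

Apply monotonicity to $\gamma(y)$ and $\gamma(\tilde y)$. Expanding $\psi(y)-\psi(\tilde y)$ to first order, once at $y$ and once at $\tilde y$, gives

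$$(p(y)-p(\tilde y))\cdot(y-\tilde y)\ge-RM\|y-\tilde y\|^2 .$$

Consequently $v(y)=p(y)+(RM+1)y$ satisfies $\|v(y)-v(\tilde y)\|\ge\|y-\tilde y\|$. So $v$ has a Lipschitz inverse $y(v)$ on its compact image $E\subset\mathbb R^{K-1}$. The map

$$\Psi(v,t)=\big(v-(RM+1)y(v)-t\nabla\psi(y(v)),\ t\big)$$

is Lipschitz on $E\times[-R,R]$, and

$$X(\gamma(y(v)))=\Psi\big(v,X_K(y(v))\big).$$

The graph of the continuous function $v\mapsto X_K(y(v))$ is null in $\mathbb R^K$. Its image under the Lipschitz map $\Psi$ is null as well. $\square$

We apply the lemma to semialgebraic sets, using three standard facts (Bochnak et al., 1998, Chapter 2):

- A polynomial image of $\mathbb R^s$ is semialgebraic of dimension at most $s$.
- The closure of a semialgebraic set is semialgebraic of the same dimension.
- A semialgebraic set is a finite union of smooth submanifolds of no larger dimension.

### D.2 From Projections to Tensors

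Let $P_0$ be the uniform distribution on the unit ball, with expectation $\mathbb E_0$. For $h$ with $\mathbb E_0h=0$ and $\|h\|_\infty<1/2$, put $P_h=(1+h)P_0\in\mathcal P_N$.

Let $V_r$ be the space of polynomials of degree at most $r$ that are orthogonal in $L^2(P_0)$ to all polynomials of lower degree. The map

$$h\mapsto\mathbb E_0[h(Z)Z^{\otimes r}]$$

from $V_r$ to the symmetric tensors $\mathrm{Sym}^r(\mathbb R^N)$ is injective, since an element of its kernel is orthogonal to itself. Both spaces have dimension $K_r=\binom{N+r-1}{r}$, so the map is an isomorphism. Write $h_T$ for the preimage of $T$.

**Lemma D.2.** *Let $\Pi$ be the orthogonal projection onto a subspace $W$, and let $f(\Pi Z)$ be $P_0$-integrable. There is $A\in\mathrm{Sym}^r(W)$ with*

$$\mathbb E_0[f(\Pi Z)h_T(Z)]=\langle A,T\rangle\qquad\text{for all }T .$$

*Proof.* The left side is linear in $T$, so it suffices to show that it vanishes when $T\perp\mathrm{Sym}^r(W)$.

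Given $\Pi Z=x$, the remaining component of $Z$ is $\sqrt{1-\|x\|^2}$ times a uniform point of a unit ball. Its odd moments vanish. Hence $\bar h(x)=\mathbb E_0[h_T\mid\Pi Z=x]$ is a polynomial of degree at most $r$ on $W$.

This polynomial is orthogonal to all polynomials on $W$ of degree less than $r$, because $h_T\in V_r$. It is orthogonal to the homogeneous ones of degree $r$, because $T\perp\mathrm{Sym}^r(W)$. Thus $\bar h=0$. $\square$

### D.3 Finitely Many Projections Are Never Enough

**Theorem D.3.** *Let $N\ge2$, and let $S$ be a proper rule on a class containing all the distributions $P_h$. Suppose that*

$$S(P,z)=\sum_{j=1}^{k(P)}f_j^P(\Pi_j^Pz),$$

*where $k(P)$ is finite, each $\Pi_j^P$ is the orthogonal projection onto a proper subspace, and each summand is $P_0$-integrable. Then $S$ is not strictly proper.*

*Proof.* Suppose that $S$ is strictly proper. Let $O$ be the open ball of radius $1/2$ in the Banach space of mean-zero functions in $L^\infty(P_0)$. Then

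$$H(h)=S(P_h,P_h)=\min_{h'\in O}S(P_{h'},P_h)$$

is a minimum of continuous affine functions, so it is upper semicontinuous. Strict propriety makes it strictly concave.

**Reduction to a bounded number of projections.** Let $O_k$ consist of those $h\in O$ with $k(P_h)\le k$ and $\mathbb E_0|S(P_h,Z)|\le k$. These sets cover $O$. By the Baire category theorem, some $O_k$ is dense in an open ball $O'\subset O$. Fix this $k$.

**A set of lower dimension.** Let $\mathcal V$ be the closure of the set of sums $A_1+\dots+A_k$, where $A_j\in\mathrm{Sym}^r(W_j)$ and $\dim W_j\le N-1$. Each $A_j$ is the image of a tensor in $\mathrm{Sym}^r(\mathbb R^{N-1})$ under an $N\times(N-1)$ matrix. So $\mathcal V$ is semialgebraic, and

$$\dim\mathcal V\le k\Big(N^2+\binom{N+r-2}{r}\Big)=kN^2+\frac{k(N-1)}{N+r-1}K_r .$$

Since $N\ge2$, we have $K_r\to\infty$ as $r\to\infty$. Fix $r$ so large that $\dim\mathcal V<K_r$.

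**Every point has a supergradient in $\mathcal V$.** Let $h\in O'$, and choose $h_i\in O_k$ converging to $h$. Propriety and Lemma D.2 give tensors $A^{(i)}\in\mathcal V$ such that

$$H(h+h_T)\le S(P_{h_i},P_{h+h_T})\le H(h_i)+k\|h-h_i\|_\infty+\langle A^{(i)},T\rangle$$

whenever $h+h_T\in O$. The tensors are bounded, because $|\langle A^{(i)},T\rangle|\le k\|h_T\|_\infty$ for all $T$. A subsequence converges to some $A\in\mathcal V$. By upper semicontinuity,

$$H(h+h_T)\le H(h)+\langle A,T\rangle .$$

Now fix $h^*\in O'$. The strictly concave function $T\mapsto H(h^*+h_T)$ has a supergradient in $\mathcal V$ at every point near $0$. This contradicts Lemma D.1. $\square$

### D.4 The Exact Number for Each Moment

We use the theorem of Alexander & Hirschowitz (1995) in the following form; see also Comon et al. (2008). *For $N,r\ge2$, the sums $\sum_{j\le k}u_j^{\otimes r}$ with $u_j\in\mathbb C^N$ are Zariski dense in $\mathrm{Sym}^r(\mathbb C^N)$ if and only if $k\ge w(N,r)$, where $w$ is given by (6).*

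**Theorem D.4.** *Let $N,r\ge2$. On the distributions with finite $r$-th moments, a proper $k$-sliced rule that detects order $r$ exists if and only if $k\ge w(N,r)$. If the directions may not depend on the forecast, such a rule exists if and only if $k\ge K_r$.*

*Proof.* **Necessity.** Suppose that $S$ is such a rule. The $r$-th moment tensor of $P_{h_T}$ is that of $P_0$ plus $T$. Hence $T\mapsto S(P_{h_T},P_{h_T})$ is strictly concave near $0$. By Lemma D.2, it has at every point a supergradient of the form $\sum_{j\le k}a_ju_j^{\otimes r}$, where the $u_j$ are the directions used by $P_{h_T}$.

If $k<w(N,r)$, all these tensors lie in the zero set of a nonzero real polynomial. If the directions are fixed and $k<K_r$, they lie in a proper linear subspace. Either case contradicts Lemma D.1.

**Sufficiency.** Let $k=w(N,r)$. The polynomial map $(u_j)\mapsto\sum_ju_j^{\otimes r}$ has Zariski dense image over $\mathbb C$, so its Jacobian has rank $K_r$ somewhere. A nonzero minor cannot vanish at all real points. The real image therefore contains an open ball, with some center $A_0$ and radius $\theta>0$.

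The function

$$G(T)=\langle A_0,T\rangle+\theta\sqrt{1+\|T\|^2}$$

is strictly convex, and its gradient always lies in that ball. With $T_P=\mathbb E_PZ^{\otimes r}$, define

$$S(P,z)=-G(T_P)-\langle\nabla G(T_P),\,z^{\otimes r}-T_P\rangle .$$

Its divergence is

$$D_S(P,Q)=G(T_Q)-G(T_P)-\langle\nabla G(T_P),T_Q-T_P\rangle,$$

which is nonnegative and vanishes only if $T_P=T_Q$. Writing $\nabla G(T_P)=\sum_{j\le k}u_j^{\otimes r}$ shows that $S(P,z)$ is a constant minus $\sum_{j\le k}(u_j\cdot z)^r$. Thus $S$ is $k$-sliced.

For fixed directions, choose $K_r$ unit vectors whose $r$-th powers form a basis of $\mathrm{Sym}^r(\mathbb R^N)$, and expand $\nabla G(T_P)$ in this basis. $\square$
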